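\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbf{R}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\prf}{\noindent\textit{Proof.} }

\begin{document}
\begin{frontmatter}
\title{Exact Cram\'er-type tail asymptotics for the Euler-Maruyama scheme on the large deviation scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the tails of the normalized and self-normalized empirical averages of the Euler-Maruyama scheme with step size $\eta$, for thresholds up to $K\eta^{-1/2}$. The constant $K$ is arbitrary whenever the test function equals its mean only on a null set. Away from a discrete set of critical levels, the tail is that of a normal law with an explicit shift, and the relative error is $O(\eta)$ for four times differentiable data. At a critical level the ratio to the normal tail diverges like a power of $1/\eta$, which we identify. We deduce the exact Berry-Esseen constant, a Berry-Esseen bound of order $\eta$ after a constant shift, and a large deviation principle with Gaussian rate. An example shows that the exponent $1/2$ in the range cannot be increased. This sharpens the theorems of Fan, Hu and Xu [arXiv:2209.06475] and corrects the upper part of their range.
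\end{abstract}
\begin{keyword} Euler-Maruyama scheme; Cram\'er-type moderate deviations; Sharp large deviations; Self-normalization; Saddlepoint approximation
\MSC primary 60F10; 60F05; secondary 60H35; 62E20
\end{keyword}
\end{frontmatter}

\section{Introduction}

Let $(X_t)$ solve the stochastic differential equation (SDE)
\begin{equation}\label{sde}
dX_t=g(X_t)\,dt+\sigma\,dB_t
\end{equation}
in $\R^d$, with a standard Brownian motion $B$ and an invertible matrix $\sigma$. The drift $g$ is twice differentiable with bounded second derivative and, for some $L,K_1>0$ and $K_2\ge0$,
\begin{equation}\label{ass}
|g(\bx)-g(\by)|\le L|\bx-\by|,\qquad (g(\bx)-g(\by))\cdot(\bx-\by)\le-K_1|\bx-\by|^2+K_2 .
\end{equation}
This is the setting of \cite{LTX,FHX} (the square is missing, by a misprint, in \cite{FHX}). For i.i.d.\ standard normal vectors $\xi_k$, the Euler-Maruyama scheme reads
\[
\theta_{k+1}=\theta_k+\eta g(\theta_k)+\sqrt\eta\,\sigma\xi_{k+1},\qquad k\ge0 .
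\]
Write $\pi$ and $\pi_\eta$ for the invariant laws of the SDE and of the scheme. Put $a=\sigma\sigma^\top$, and let $\cA=g\cdot\nabla+\frac12\mathrm{tr}(a\nabla^2)$ be the generator. Let $h\in C_b^2(\R^d,\R)$, that is, $h$ and its first two derivatives are continuous and bounded. With $\bar h=h-\pi(h)$, Stein's equation $\cA\varphi=\bar h$ is solved by $\varphi(\bx)=-\int_0^\infty\EE_\bx\bar h(X_t)\,dt$. Set $q=|\sigma^\top\nabla\varphi|^2$, $m=[\eta^{-2}]$ and $\Pi_\eta(h)=m^{-1}\sum_{k<m}h(\theta_k)$. We study the normalized and the self-normalized statistics
\[
W_\eta=\frac{\Pi_\eta(h)-\pi(h)}{\sqrt{\eta\,\mathcal Y_\eta}},\qquad
S_\eta=\frac{\Pi_\eta(h)-\pi(h)}{\sqrt{\eta\,\mathcal V_\eta}},
\]
taken to be $0$ when the denominator vanishes, where
\[
\mathcal Y_\eta=\frac1m\sum_{k=0}^{m-1}q(\theta_k),\qquad
\mathcal V_\eta=\frac1{\eta m}\sum_{k=0}^{m-1}\big((\theta_{k+1}-\theta_k-\eta g(\theta_k))\cdot\nabla\varphi(\theta_k)\big)^2 .
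\]

The first Cram\'er-type theorem for $W_\eta$ is due to Lu, Tan and Xu \cite{LTX} and concerns $x=o(\eta^{-1/6})$. The work closest to ours is that of Fan, Hu and Xu \cite{FHX}. Their main theorem states that, for $\theta_0\sim\pi_\eta$ and $0\le x\le\eta^{-3/4}$,
\begin{equation}\label{fhx}
\bigg|\ln\frac{\PP(W_\eta>x)}{1-\Phi(x)}\bigg|\le c\Big(x^3\eta+x^2\eta^{1/2}+(1+x)(\eta|\ln\eta|)^{1/2}\Big),
\end{equation}
and they give the same bound for $S_\eta$. The right-hand side is small only for $x=o(\eta^{-1/4})$, and it is of order $\eta^{-1/2}$ when $x$ is of order $\eta^{-1/2}$. Their martingale approach, based on \cite{FS}, has since been carried over to stochastic gradient Langevin dynamics \cite{DFL}, the Milstein scheme \cite{CJW} and stochastic gradient descent \cite{CJLW}. For standardized sums of a fixed weakly dependent sequence, Jirak \cite{J} obtained the optimal relative error $O((1+x^3)/\sqrt n)$; here the role of $n$ is played by $1/\eta$. To our knowledge, none of these results gives an error below $\eta^{1/2}$, or the asymptotics of the tail on the scale $\eta^{-1/2}$.

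We obtain both. Suppose that $g$ and $h$ have four derivatives of polynomial growth and that $\{h=\pi(h)\}$ is Lebesgue null. We exhibit a function $\kappa_0$ and a discrete set $\mathcal E\not\ni0$ such that
\begin{equation}\label{intro}
\frac{\PP(W_\eta>x)}{1-\Phi\big(x-\sqrt\eta\,\kappa_0(x\sqrt\eta)\big)}=1+O(\eta),
\end{equation}
uniformly as $x\sqrt\eta$ ranges over any compact subset of $[0,\infty)\setminus\mathcal E$. The error does not grow with $x$, and $x\sqrt\eta$ need not be small. At levels in $\mathcal E$, which do occur, the ratio to the normal tail diverges, typically like $\eta^{-1/4}$. The same holds for $S_\eta$ with another shift. Beyond this scale the normal approximation can fail even logarithmically, and Proposition \ref{prop} shows that (\ref{fhx}) is false in general for $x=\eta^{-1/2-\eps}$. We do not use (\ref{fhx}) or the lemmas behind it.

The form of (\ref{intro}) is borrowed from Barndorff-Nielsen's modified likelihood root \cite{BN}. Indeed, up to boundary and discretization terms, $W_\eta$ is the signed likelihood root for the family of drifts $g-\lambda a\nabla\varphi$, whose likelihood is the exponential martingale familiar from self-normalization \cite{PLS}. Integrating a bivariate saddlepoint density is the route taken for Student's statistic by Daniels and Young \cite{DY}; see also \cite{JSZ}. We reach this density by Nagaev's spectral method \cite{N}, as in the sharp large deviation theory for linear statistics \cite{CS,KM,FH}. The expansion of an eigenvalue in the step size follows the ideas of Talay and Tubaro \cite{TT} and of Ferr\'e and Stoltz \cite{FeS}. What has to be added is the location of all dominating points at every level, the control of small denominators, and a Cram\'er condition that is uniform in $\eta$.

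In what follows $\eta$ is small, and $c,C$ are positive constants that may change between occurrences. They may depend on $g,\sigma,h$ and on the compact sets under consideration, but not on $\eta$ or $x$. We write $\alpha\asymp\beta$ for $c\beta\le\alpha\le C\beta$, and put $\bar\Phi=1-\Phi$, $\phi=\Phi'$.

\section{Main results}

Let $h$ be nonconstant. For $\lambda\in\R$, let $\mu_\lambda$ be the invariant law of
\begin{equation}\label{tilt}
dX_t=(g-\lambda a\nabla\varphi)(X_t)\,dt+\sigma\,dB_t ,
\end{equation}
and define
\[
v(\lambda)=\mu_\lambda(q),\qquad \zeta(\lambda)=\lambda\sqrt{v(\lambda)} .
\]
The cost of a small denominator is measured by
\[
z_*=\Big(2\sup_{\beta>0}J(\beta)\Big)^{1/2},\qquad J(\beta)=-\lim_{t\to\infty}\frac1t\ln\EE_\pi\exp\Big\{-\beta\int_0^tq(X_r)\,dr\Big\}.
\]
Lemmas \ref{lem:spec} and \ref{lem:z} establish the following facts. We always have $z_*>0$, and
\[
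z_*=\infty\quad\text{if }\{h=\pi(h)\}\text{ has Lebesgue measure zero.}
\]
The function $\zeta$ is real analytic. For $|z|<z_*$, the equation $\zeta(\lambda)=z$ has at least one root and only finitely many. Let $k(z)$ be their largest multiplicity, and call
\[
\mathcal E=\{z\in(-z_*,z_*):k(z)\ge2\}
\]
the set of critical levels. It does not contain $0$ and has no accumulation point in $(-z_*,z_*)$.

The discretization enters through
\[
\cD u=\sum_{i=1}^d\big((\cA g_i)\,\partial_iu+\nabla g_i\cdot a\nabla\partial_iu\big),\qquad
\gamma_0(\lambda)=-\tfrac12\,\mu_\lambda\big(e^{\lambda\varphi}\,\cD e^{-\lambda\varphi}\big).
\]
For $z\in(-z_*,z_*)\setminus\mathcal E$, set
\begin{equation}\label{rho}
\begin{gathered}
M_0(\lambda)=\pi(e^{-\lambda\varphi})\,\mu_\lambda(e^{\lambda\varphi})\,e^{\gamma_0(\lambda)},\\
\rho_0(z)=\sum_{\lambda:\,\zeta(\lambda)=z}\frac{M_0(\lambda)\sqrt{v(\lambda)}}{|\zeta'(\lambda)|},\qquad
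\kappa_0(z)=\frac{\ln\rho_0(z)}z .
\end{gathered}
\end{equation}
These functions are analytic (see Lemma \ref{lem:mgf}). Since $\rho_0(0)=1$, we put $\kappa_0(0)=\rho_0'(0)$. The following condition is needed only for the error term $O(\eta)$.

\begin{description}
\item[(A)] $g$ and $h$ are four times differentiable, with derivatives of at most polynomial growth.
\end{description}

\begin{theorem}\label{thm:W}
Let $\theta_0\sim\pi_\eta$, and let $h\in C_b^2(\R^d,\R)$ be nonconstant.

\noindent{\rm(i)} Let $\mathcal K$ be a compact subset of $[0,z_*)\setminus\mathcal E$. As $\eta\to0$, uniformly for $x\sqrt\eta\in\mathcal K$,
\[
\frac{\PP(W_\eta>x)}{1-\Phi\big(x-\sqrt\eta\,\kappa_0(x\sqrt\eta)\big)}=1+o\big((1+x)\sqrt\eta\big).
\]
Under {\rm(A)}, the right-hand side is $1+O(\eta)$.

\noindent{\rm(ii)} For every $K<z_*$ and all $0\le x\le K\eta^{-1/2}$,
\[
c\le\frac{\PP(W_\eta>x)}{1-\Phi(x)}\le C\eta^{-1/2}.
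\]
For each fixed $z\in(0,z_*)$, critical or not,
\[
\frac{\PP(W_\eta>z\eta^{-1/2})}{1-\Phi(z\eta^{-1/2})}\asymp\eta^{-\frac{k(z)-1}{2k(z)}} .
\]
The lower tail is obtained by replacing $h$ with $-h$. This preserves $z_*$ and turns $\mathcal E$, $k(z)$, $\kappa_0(z)$ into $-\mathcal E$, $k(-z)$, $-\kappa_0(-z)$.
\end{theorem}

By (i), the left-hand side of (\ref{fhx}) is $O((1+x)\sqrt\eta)$ for $x\sqrt\eta\in\mathcal K$. Moreover,
\[
\lim_{\eta\to0}\frac{\PP(W_\eta>z\eta^{-1/2})}{1-\Phi(z\eta^{-1/2})}=\rho_0(z),\qquad z\in[0,z_*)\setminus\mathcal E .
\]
The next corollary replaces the Berry-Esseen bound $O((\eta|\ln\eta|)^{1/2})$ of \cite{FHX} by an exact equivalent. It also shows that the leading error is a pure translation.

\begin{corollary}\label{cor:BE}
In the setting of Theorem \ref{thm:W}, we have
\[
\kappa:=\kappa_0(0)=\frac1{2\sqrt{v(0)}}\Big(\pi(\cD\varphi)-\frac{v'(0)}{v(0)}\Big)
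\]
and
\[
\sup_{x\in\R}\big|\PP(W_\eta-\kappa\sqrt\eta\le x)-\Phi(x)\big|=o(\sqrt\eta).
\]
Under {\rm(A)}, this supremum is $O(\eta)$. In either case,
\[
\lim_{\eta\to0}\eta^{-1/2}\sup_{x\in\R}|\PP(W_\eta\le x)-\Phi(x)|=|\kappa|/\sqrt{2\pi}.
\]
\end{corollary}

The Gaussian rate function persists in the large deviation regime.

\begin{corollary}\label{cor:LDP}
In the setting of Theorem \ref{thm:W}, let $a_\eta\to\infty$. Suppose that $a_\eta=o(\eta^{-1/2})$, or that $z_*=\infty$ and $a_\eta=O(\eta^{-1/2})$. Then $W_\eta/a_\eta$ satisfies the large deviation principle with speed $a_\eta^2$ and rate function $z^2/2$.
\end{corollary}

We turn to the self-normalized statistic. Put
\[
\gamma_1(\lambda)=\gamma_0(\lambda)+\mu_\lambda\Big(\frac{\lambda^3}2\,(a\nabla\varphi)\cdot\nabla^2\varphi\,(a\nabla\varphi)-\frac{\lambda^4}4\,q^2\Big),
\]
and define $M_1,\rho_1,\kappa_1$ by (\ref{rho}) with $\gamma_1$ in place of $\gamma_0$.

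\begin{theorem}\label{thm:S}
Theorem \ref{thm:W} holds for $S_\eta$, with $\kappa_1$ in place of $\kappa_0$ and with the same $z_*$, $\mathcal E$ and $k(z)$. Corollaries \ref{cor:BE} and \ref{cor:LDP} hold for $S_\eta$, with the same $\kappa$.
\end{theorem}

Critical levels exist, and the scale $\eta^{-1/2}$ cannot be replaced by a higher power of $1/\eta$.

\begin{proposition}\label{prop}
Let $d=1$, $g(\bx)=-\bx$, $\sigma=\sqrt2$ and $\theta_0\sim\pi_\eta$. Each of the following occurs for some $h\in C_b^\infty(\R,\R)$ with $z_*=\infty$.

\noindent{\rm(i)} The set $\mathcal E\cap(0,\infty)$ is not empty.

\noindent{\rm(ii)} For every $\eps\in(0,1/2]$ and $x=\eta^{-1/2-\eps}$, we have $\ln\big(\PP(W_\eta>x)/\bar\Phi(x)\big)\sim x^2/2$, and likewise for $S_\eta$.
\end{proposition}

For $0<\eps\le1/4$ the right-hand side of (\ref{fhx}) is $o(x^2)$, so (ii) contradicts (\ref{fhx}). The proof in \cite{FHX} uses a concentration inequality (Lemma 3.3 there) under which $\mathcal Y_\eta$ would have standard deviation $O(\eta)$. By Lemmas \ref{lem:spec} and \ref{lem:mgf} below, the true order is $\eta^{1/2}$.

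\begin{remark}
The initial law enters the proofs only through the formula $Z_\eta(w)=\pi_\eta(Q_w^m1)$ below. Hence Theorem \ref{thm:W} and its version for $S_\eta$ hold for any fixed initial law $\mu$ with $\int e^{|\bx|}\mu(d\bx)<\infty$, after replacing $\pi(e^{-\lambda\varphi})$ by $\mu(e^{-\lambda\varphi})$ in (\ref{rho}). When $z_*$ is finite, we make no claim about levels $z\ge z_*$.
\end{remark}

\section{Preliminary lemmas}

We treat the two statistics together, with $\iota=0$ for $W_\eta$ and $\iota=1$ for $S_\eta$. Let
\[
T=m\eta=\eta^{-1}+O(\eta),\qquad n=\lceil1/\eta\rceil,\qquad\text{so that}\quad m/n=T+O(1).
\]
Put $\Delta_k=(\nabla\varphi(\theta_k)\cdot\sigma\xi_{k+1})^2-q(\theta_k)$ and
\[
Y_k=\eta\sum_{j<k}\big(\bar h(\theta_j),\ q(\theta_j)+\iota\Delta_j\big)\in\R^2,\qquad \bar Y=Y_m/T .
\]
With $s(y)=y_1/\sqrt{y_2}$, the statistic under study is exactly $\eta^{-1/2}s(\bar Y)$. For $w\in\mathbf C^2$, let $U_w=w_1\bar h+w_2q$ and
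\[
P_t^wF(\bx)=\EE_\bx\big[e^{\int_0^tU_w(X_r)dr}F(X_t)\big],\qquad Q_wF(\bx)=\EE_\bx\big[e^{w\cdot Y_1}F(\theta_1)\big].
\]
Then $Z_\eta(w):=\EE e^{w\cdot Y_m}=\pi_\eta(Q_w^m1)$.

Let $N(\bx)=(1+|\bx|^2)^{1/2}$ and $\Psi=e^N$. The operators act on the Banach space $\cB$ of continuous functions with $\|F\|=\sup|F|/\Psi<\infty$. Denote by $\cC^k$ the algebra of $k$ times differentiable functions whose derivatives of orders $0,\dots,k$ are $O(\Psi^\eps)$ for every $\eps>0$. We use interior elliptic regularity \cite[Chapters 6 and 9]{GT} in the following form.

\begin{description}
\item[(R)] Let $k\ge2$ and $g,U,F\in\cC^k$. If a continuous $u\in\cC^0$ solves $\cA u+Uu=F$ in the sense of Dynkin's formula, then $u$ is a classical solution and $u\in\cC^{k+1}$. The bounds depend only on those assumed for $g,U,F$ and $u$.
\end{description}
To get the growth bounds, apply the Schauder estimates on a ball around $\bx$ so small that the rescaled lower order coefficients have $C^{k-1,1/2}$ norm at most one. Its inverse radius can be taken $O(\Psi^\eps(\bx))$ for every $\eps$.

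\begin{lemma}\label{lem:mom}
For every $p>0$,
\begin{equation}\label{mom}
\EE_\bx\Psi^p(\theta_k)\le C_p\Psi(\bx)^{p\exp(-ck\eta)},\qquad \EE_\bx\Psi^p(X_t)\le C_p\Psi(\bx)^{p\exp(-ct)},
\end{equation}
and $\pi_\eta(\Psi^p)+\pi(\Psi^p)\le C_p$. Moreover, $|\nabla\varphi|\le C$, $|\varphi|\le C(1+\ln N)$ and $\varphi\in\cC^3$. Under {\rm(A)}, $\varphi\in\cC^5$.
\end{lemma}
\prf By (\ref{ass}), $N(\bx+\eta g(\bx))\le(1-c\eta)N(\bx)+C\eta$. Since $N$ is Lipschitz with bounded Hessian, Gaussian concentration gives
\[
\EE_\bx e^{pN(\theta_1)}\le\exp\{p(1-c\eta)N(\bx)+C(p+p^2)\eta\}.
\]
Iteration proves the first bound, and Fatou's lemma gives the other moment bounds.

By Eberle \cite{E}, under (\ref{ass}) the laws of $X_t$ started at $\bx$ and $\by$ are at Wasserstein-1 distance at most $Ce^{-ct}|\bx-\by|$. Thus $P_t^0\bar h$ is $Ce^{-ct}$-Lipschitz and $|P_t^0\bar h|\le C\min(1,e^{-ct}N)$. Integrate in $t$ and apply (R). \hfill\qed

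\medskip
In particular, $q$ is bounded, $U_w\in\cC^2$, and $e^{\pm\lambda\varphi}$ grows at most polynomially.

\begin{lemma}\label{lem:conv}
The operator $P_1^w$ is compact on $\cB$. Uniformly for bounded $w$, we have $\max_{k\le n}\|Q_w^k\|\le C$ and $\|Q_w^n-P_1^w\|\to0$ as $\eta\to0$.
\end{lemma}
\prf For $k\le n$ we have $|Y_k|\le C\eta\sum_{j\le n}(1+|\xi_j|^2)$, which has bounded exponential moments of every fixed order. By (\ref{mom}) and H\"older's inequality, for $\|F\|\le1$ and $k\le n$,
\begin{equation}\label{gain}
|Q_w^kF|\le C\Psi^{\exp(-ck\eta)},\qquad |P_t^wF|\le Ce^{Ct}\Psi^{\exp(-ct)} .
\end{equation}

Let $\hat X$ be the interpolated scheme, $d\hat X_t=g(\hat X_{\eta[t/\eta]})dt+\sigma dB_t$, started at $\bx$. By Girsanov's theorem, its law on $[0,2]$ has relative entropy at most $C\eta N(\bx)^2$ with respect to that of $X$. By Pinsker's inequality,
\begin{equation}\label{tv}
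\|\mathrm{Law}(\hat X)-\mathrm{Law}(X)\|_{\rm TV}\le C\sqrt\eta\,N(\bx).
\end{equation}
By the Cauchy-Schwarz inequality and (\ref{mom}), replacing $X$ by $\hat X$ in $P_{n\eta}^wF(\bx)$ therefore costs at most $C\eta^{1/4}N^{1/2}\Psi^{\exp(-c)}$. Next, $w\cdot Y_n-\int_0^{n\eta}U_w(\hat X_t)dt$ has $L^2$ norm at most $C_\eps\sqrt\eta\,\Psi^\eps$, because $U_w\in\cC^1$ and the $\Delta_k$ are martingale differences with bounded variance. H\"older's inequality now yields $\|Q_w^n-P^w_{n\eta}\|\le C\eta^{1/4}$.

The operator $Q_w$ has a continuous kernel with Gaussian decay. It maps the unit ball to a locally equicontinuous family, which is uniformly $o(\Psi)$ by (\ref{gain}). So $Q_w$ is compact, and taking $\eta=1/n\to0$ shows that $P_1^w$ is compact. Finally, $P_t^wF\to F$ in $\cB$ as $t\downarrow0$ whenever $F=o(\Psi)$. By compactness, $P^w_{n\eta}-P_1^w=(P^w_{n\eta-1}-\mathrm{Id})P_1^w\to0$ in norm. The convergence is uniform in $w$ by equicontinuity. \hfill\qed

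\medskip
The proof revolves around a parabola on which the principal eigenvalue is known exactly. Put
\[
w(\lambda)=(\lambda,-\lambda^2/2),\qquad u_\lambda=e^{-\lambda\varphi},\qquad \ell_\lambda(F)=\mu_\lambda(F/u_\lambda).
\]
By \emph{the arc} we mean $\{w(\lambda):|\lambda|\le\lambda_0\}$, where $\lambda_0$ is fixed but arbitrarily large.

\begin{lemma}\label{lem:spec}
The SDE (\ref{tilt}) has a unique invariant law $\mu_\lambda$, which has full support. On the arc,
\begin{equation}\label{gap}
\|P_t^{w(\lambda)}F-\ell_\lambda(F)u_\lambda\|\le Ce^{-ct}\|F\| .
\end{equation}
On a complex neighbourhood of the arc, $P_1^w$ has a simple dominant eigenvalue $e^{\Lambda(w)}$ with spectral projection $\Gamma^w$, both analytic in $w$, and $P_t^w\Gamma^w=e^{t\Lambda(w)}\Gamma^w$. The rest of the spectrum lies in a fixed disc of radius less than one. Furthermore,
\begin{equation}\label{grad}
\Lambda(w(\lambda))=0,\qquad \nabla\Lambda(w(\lambda))=y(\lambda):=(\lambda v(\lambda),v(\lambda)),
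\end{equation}
and $H_\lambda=\nabla^2\Lambda(w(\lambda))$ is positive definite, with
\begin{equation}\label{hess}
(1,-\lambda)H_\lambda(1,-\lambda)^\top=v(\lambda).
\end{equation}
\end{lemma}
\prf By It\^o's formula and $\cA\varphi=\bar h$,
\[
\frac{u_\lambda(X_t)}{u_\lambda(X_0)}e^{\int_0^tU_{w(\lambda)}(X_r)dr}
=\exp\Big\{-\lambda\int_0^t\nabla\varphi(X_r)\cdot\sigma dB_r-\frac{\lambda^2}2\int_0^tq(X_r)dr\Big\}.
\]
Hence $\tilde P_tF=u_\lambda^{-1}P_t^{w(\lambda)}(u_\lambda F)$ is the Markov semigroup of (\ref{tilt}). By (\ref{gain}), $V=\Psi/u_\lambda$ satisfies $\tilde P_1V\le V/2+C$. The sublevel sets of $V$ are compact. On each of them $\tilde P_1$ is minorized by a fixed nonzero measure, since $P_1^{w(\lambda)}\ge cP_1^0$ and $X_1$ has a positive continuous transition density. Under these two conditions, Harris' theorem \cite{HM} gives geometric convergence to a unique invariant law in the supremum norm weighted by $V$. This is (\ref{gap}). The assertions about $\Lambda$ and $\Gamma^w$, and the uniformity in $\lambda$, follow from analytic perturbation theory for a simple isolated eigenvalue \cite[Chapter VII]{K}.

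The first order perturbation formula gives $\nabla\Lambda(w(\lambda))=(\mu_\lambda(\bar h),\mu_\lambda(q))$. So $v$ is analytic, and it is positive because $\varphi$ is not constant. Differentiating $\Lambda(w(\lambda))=0$ gives $\mu_\lambda(\bar h)=\lambda v(\lambda)$. This proves (\ref{grad}) and shows that
\begin{equation}\label{vsmall}
|\lambda|v(\lambda)\le\|\bar h\|_\infty .
\end{equation}
Differentiating (\ref{grad}) gives $H_\lambda(1,-\lambda)^\top=(v+\lambda v',v')^\top$, whence (\ref{hess}).

For $e\in\R^2\setminus\{0\}$, the second order perturbation formula identifies $e\cdot H_\lambda e$ with the asymptotic variance of $U_e$ under (\ref{tilt}). This variance equals $\mu_\lambda(|\sigma^\top\nabla\chi|^2)$, where $\chi$ solves the Poisson equation of (\ref{tilt}) with right-hand side $U_e-\mu_\lambda(U_e)$. It can vanish only if $U_e$ is constant. In that case $\mu_\lambda(U_e)=(e_1\lambda+e_2)v(\lambda)$ would not depend on $\lambda\in\R$. But this function has exactly one zero if $e_1\ne0$, and it is nonzero and tends to $0$ by (\ref{vsmall}) if $e_1=0$. Therefore
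\begin{equation}\label{nonconst}
U_e\text{ is nonconstant for every }e\in\R^2\setminus\{0\},
\end{equation}
and $H_\lambda$ is positive definite. \hfill\qed

\begin{lemma}\label{lem:z}
The limit $J(\beta)$ exists, $z_*>0$, and
\begin{equation}\label{proper}
\liminf_{|\lambda|\to\infty}|\zeta(\lambda)|\ge z_* .
\end{equation}
If $q>0$ almost everywhere, and in particular if $\{h=\pi(h)\}$ is null, then $z_*=\infty$. For every $K'<z_*$ there are $0<b_-<b_+$ such that
\begin{equation}\label{den}
\PP\big(\bar Y\notin\R\times[b_-,b_+]\big)\le Ce^{-TK'^2/2}.
\end{equation}
\end{lemma}
\prf Let $r$ be the spectral radius of $P=P_1^{(0,-\beta)}$. We have $e^{-Ck}\le\pi(P^k1)\le C\|P^k\|$, so $r>0$. By compactness, $P$ has an eigenfunction $F$ whose eigenvalue has modulus $r$. Since $e^{-\beta\int q}\le1$, H\"older's inequality gives, for every $p>1$,
\[
r^k\pi(|F|)\le\pi(P^k|F|)\le\pi(P^k1)^{1-1/p}\,\pi(|F|^p)^{1/p}.
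\]
Hence $J(\beta)$ exists and equals $-\ln r$. For small $\beta$, $J(\beta)=-\Lambda(0,-\beta)=\beta v(0)+O(\beta^2)>0$.

Changing the measure to that of (\ref{tilt}) and applying Jensen's inequality gives $J(\beta)\le(\beta+\lambda^2/2)v(\lambda)$. Let $|\lambda|\to\infty$ and use (\ref{vsmall}) to obtain (\ref{proper}).

If $q>0$ a.e., then $\int_0^1q(X_t)dt>0$ a.s. The functions $P\Psi/\Psi$ are continuous, vanish at infinity and decrease to $0$ as $\beta\to\infty$. By Dini's theorem $\|P\|\to0$, so $z_*=\infty$. Almost everywhere on $\{\nabla\varphi=0\}$ we have $\nabla^2\varphi=0$, and hence $\bar h=0$. This gives the criterion in terms of $h$.

Finally, take $K'<K''<z_*$ and $\beta$ with $J(\beta)>K''^2/2$. Then $\|P^k\|<e^{-kK''^2/2}$ for some $k$. By Lemma \ref{lem:conv}, the same is true of $Q_{(0,-\beta)}^{nk}$, so $Z_\eta(0,-\beta)\le Ce^{-TK''^2/2}$. Also $Z_\eta(0,1)\le e^{CT}$. Markov's inequality gives (\ref{den}) for small $b_-$ and large $b_+$. \hfill\qed

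\medskip
The function $\zeta$ is analytic, has the sign of $\lambda$, and satisfies $\zeta'(0)>0$. Together with (\ref{proper}), this proves the claims about its roots and about $\mathcal E$ made in Section 2.

\begin{lemma}\label{lem:step}
Let $u\in\cC^3$ with $\cA u\in\cC^2$, let $w$ be bounded, and write $U=U_w$. Then
\[
Q_wu=u+\eta(\cA+U)u+\eta^2R_\eta,\qquad \|R_\eta\|\le C,
\]
and $R_\eta$ converges pointwise to
\[
R=\tfrac12(\cA^2u-\cD u)+U\cA u+\tfrac12U^2u+\iota\big\{w_2^2q^2u+w_2\,(a\nabla\varphi)\cdot\nabla^2u\,(a\nabla\varphi)\big\}.
\]
If {\rm(A)} holds, $u\in\cC^5$ and $\cA u\in\cC^4$, then $\|R_\eta-R\|\le C\eta$. The constants depend on $u$ only through its bounds in these classes.
\end{lemma}
\prf For $t\le\eta$ we have $\hat X_t=\bx+tg(\bx)+\sigma B_t$. For $F\in\cC^2$, Taylor's formula and dominated convergence give
\[
\EE F(\hat X_t)=F(\bx)+t\cA F(\bx)+t\,\delta_t(\bx),
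\]
where $|\delta_t|\le C_\eps\Psi^\eps$ and $\delta_t\to0$ pointwise. If $F\in\cC^4$, then $|\delta_t|\le C_\eps t\Psi^\eps$. Apply this to the right-hand side of
\[
\frac d{dt}\EE u(\hat X_t)=\EE\big[\cA u(\hat X_t)+(g(\bx)-g(\hat X_t))\cdot\nabla u(\hat X_t)\big].
\]
Since $\cA(g\cdot\nabla u)-g\cdot\cA\nabla u=\cD u$, we get
\[
\EE_\bx u(\theta_1)=u+\eta\cA u+\tfrac12\eta^2(\cA^2u-\cD u)+\text{remainder},
\]
with a remainder of the asserted kind. Now $Q_wu=e^{\eta U}\EE_\bx[e^{\iota\eta w_2\Delta_0}u(\theta_1)]$. Gaussian integration by parts, and the fact that $\Delta_0$ is even in $\xi_1$, give respectively
\begin{align*}
\EE_\bx[\Delta_0u(\theta_1)]&=\eta\,(a\nabla\varphi)\cdot\EE_\bx[\nabla^2u(\theta_1)]\,(a\nabla\varphi),\\
\EE_\bx[\Delta_0^2u(\theta_1)]&=2q^2u+O(\eta\Psi^\eps).
\end{align*}
It remains to expand both exponentials to second order. \hfill\qed

\begin{lemma}\label{lem:mgf}
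On a complex neighbourhood of the arc,
\begin{equation}\label{mgf}
Z_\eta(w)=e^{T\Lambda(w)}A_\eta(w)+O(e^{-cT}),
\end{equation}
where $A_\eta$ is analytic and bounded uniformly in $\eta$. The function $M_\iota$ is analytic and, uniformly for $|\lambda|\le\lambda_0$,
\[
|A_\eta(w(\lambda))-M_\iota(\lambda)|\le o(1)\,|\lambda| .
\]
Under {\rm(A)}, the left-hand side is $O(\eta)$.
\end{lemma}
\prf By Lemmas \ref{lem:conv} and \ref{lem:spec}, the resolvents of $Q_w^n$ converge to those of $P_1^w$ on fixed contours separating the spectrum. So $Q_w^n$ has a rank one spectral projection $\Gamma_\eta^w$, analytic in $w$, with $\Gamma_\eta^w\to\Gamma^w$ uniformly in norm and
\begin{equation}\label{dgap}
\|Q_w^{nk}(\mathrm{Id}-\Gamma_\eta^w)\|\le Ce^{-ck}.
\end{equation}
As $Q_w$ commutes with $\Gamma_\eta^w$, we have $Q_w\Gamma_\eta^w=\nu_\eta(w)\Gamma_\eta^w$ with $\nu_\eta$ analytic. This gives (\ref{mgf}) with
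\[
A_\eta(w)=\nu_\eta(w)^me^{-T\Lambda(w)}\,\pi_\eta(\Gamma_\eta^w1).
\]

The eigenfunction $F_w=\Gamma^w1$ is nonzero near the arc. Since $F_w=e^{-t\Lambda}P_t^wF_w$ for all $t$, (\ref{gain}) shows that $F_w\in\cC^0$. By (R), $F_w\in\cC^3$ and $\cA F_w=(\Lambda-U_w)F_w\in\cC^2$, with uniform bounds. Lemma \ref{lem:step} gives $\|Q_wF_w-e^{\eta\Lambda}F_w\|\le C\eta^2$. Applying $\Gamma_\eta^w$, we obtain $\nu_\eta=e^{\eta\Lambda}+O(\eta^2)$. Since $m\eta^2\le1$, the functions $A_\eta$ are uniformly bounded.

Now let $w=w(\lambda)$, and drop $w$ and $\lambda$ from the notation. Define $\ell_\eta$ by $\Gamma_\eta F=\ell_\eta(F)\Gamma_\eta u$. Then $\ell_\eta(u)=1$, $\ell_\eta Q=\nu_\eta\ell_\eta$, and $\ell_\eta\to\ell$ in norm. As $(\cA+U)u=0$, Lemma \ref{lem:step} gives $Qu=u+\eta^2R_\eta$. Therefore
\begin{equation}\label{nu}
\nu_\eta=1+\eta^2\ell_\eta(R_\eta),\qquad \|\Gamma_\eta u-u\|\le C\eta .
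\end{equation}
The second bound follows from $\|Q^nu-u\|\le C\eta$, (\ref{dgap}) and the identity
\[
u-\Gamma_\eta u=\sum_{k\ge0}Q^{nk}(\mathrm{Id}-\Gamma_\eta)(u-Q^nu).
\]

We claim that
\begin{equation}\label{ell}
\ell_\eta(F)=\ell(F)+O(\eta),\qquad F\in\cC^2 .
\end{equation}
Indeed, $\chi=-\int_0^\infty P_t(F-\ell(F)u)dt$ lies in $\cB$ by (\ref{gap}). Writing $\chi=P_k\chi-\int_0^kP_t(F-\ell(F)u)dt$ and using (\ref{mom}) shows that $\chi\in\cC^0$. By (R), $\chi\in\cC^3$ and $(\cA+U)\chi=F-\ell(F)u$. Lemma \ref{lem:step} yields
\[
(\nu_\eta-1)\ell_\eta(\chi)=\eta\big(\ell_\eta(F)-\ell(F)\big)+O(\eta^2),
\]
which proves (\ref{ell}). For $\lambda=0$, it says that $\pi_\eta(F)=\pi(F)+O(\eta)$. Consequently,
\[
\pi_\eta(\Gamma_\eta1)=\ell_\eta(1)\,\pi_\eta(\Gamma_\eta u)=\mu_\lambda(e^{\lambda\varphi})\,\pi(e^{-\lambda\varphi})+O(\eta).
\]

It remains to compute $\nu_\eta^m$. We have $\cA u=-Uu$, and $\ell((\cA+U)\cA u)=0$ by invariance. Hence $\ell(\frac12\cA^2u+U\cA u+\frac12U^2u)=0$. Inserting $\nabla^2u=(\lambda^2\nabla\varphi\nabla\varphi^\top-\lambda\nabla^2\varphi)u$ in the remaining terms of $R$, we find $\ell(R)=\gamma_\iota(\lambda)$.

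Under (A), $R\in\cC^2$, so $\ell_\eta(R_\eta)=\gamma_\iota(\lambda)+O(\eta)$ by Lemma \ref{lem:step} and (\ref{ell}). Then (\ref{nu}) gives $A_\eta(w(\lambda))=M_\iota(\lambda)+O(\eta)$, uniformly on the arc.

Without (A), dominated convergence gives $\ell_\eta(R_\eta)\to\gamma_\iota(\lambda)$, so $A_\eta(w(\lambda))\to M_\iota(\lambda)$ for each $\lambda$. By Vitali's theorem the limit is analytic, and the derivatives in $\lambda$ converge uniformly. Since $A_\eta(0)=1=M_\iota(0)$, the lemma follows. \hfill\qed

\medskip
The last lemma is a Cram\'er condition, uniform in the step size.

\begin{lemma}\label{lem:cramer}
For every $\delta>0$ there is a neighbourhood $\mathcal U\subset\R^2$ of the arc such that
\[
|Z_\eta(w+i\tau)|\le Ce^{-cT},\qquad w\in\mathcal U,\quad \tau\in\R^2,\quad|\tau|\ge\delta .
\]
\end{lemma}
\prf By compactness it suffices to treat $w$ near a fixed $w(\lambda)$, and $e=\tau/|\tau|$ near a fixed unit vector. By (\ref{nonconst}), there are a unit vector $\mathbf e\in\R^d$ and concentric balls $\mathbb B_j$ of radii $jr$, $j=1,2,3$, such that $c\le\mathbf e\cdot\nabla U_e\le C$ on $\mathbb B_3$ for all such $e$. Write $\mathcal Q_\tau=Q^n_{w(\lambda)+i\tau}$.

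Start the scheme at $\bx\in\mathbb B_1$, and let $p(\omega)$ be the Lebesgue density of the path $\omega=(\theta_1,\dots,\theta_n)$. Define a shifted path $\omega'$ by
\[
\theta_k'=\theta_k+\eps\psi_k\mathbf e,\qquad\psi_k=\frac kn\Big(1-\frac kn\Big),\qquad\eps=\frac{\eps_0}{|\tau|}\le\frac{\eps_0}\delta ,
\]
where $\eps_0$ is a small constant. The shift fixes both endpoints and preserves Lebesgue measure. It replaces $\xi_{k+1}$ by $\xi_{k+1}+\eps\sqrt\eta\,d_k$, where $d_k$ is a function of $\theta_k$ with $|d_k|\le C$. We record three facts.

First, $\ln(p(\omega')/p(\omega))=-\eps\sqrt\eta\sum d_k\cdot\xi_{k+1}-\frac12\eps^2\eta\sum|d_k|^2$ has $L^2$ norm at most $C\eps$.

Second, by (\ref{tv}), the path stays in $\mathbb B_2$ with probability at least some $p_0>0$. On this event,
\[
c_1\eps_0\le|\tau|\,\eta\sum_{k<n}\big(U_e(\theta_k')-U_e(\theta_k)\big)\le C_1\eps_0 .
\]

Third, $\eta\sum_{k<n}(\Delta_k(\omega')-\Delta_k(\omega))$ has $L^1$ norm at most $C\eps\sqrt\eta$. Indeed, changing $\theta_k$ alone in $\Delta_k$ produces martingale differences of $L^2$ norm $O(\eps)$. Changing $\xi_{k+1}$ afterwards produces terms of $L^1$ norm $O(\eps\sqrt\eta)$.

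Fix $\eps_0$ small, and then let $\eta$ be small. Uniformly in $\tau$ and $\bx$, there is an event of probability at least $p_0/2$ on which $\theta_n\in\mathbb B_2$, $p(\omega')\ge p(\omega)/2$, $|Y_n(\omega)|+|Y_n(\omega')|\le C$ and
\[
c_1\eps_0/2\le\tau\cdot\big(Y_n(\omega')-Y_n(\omega)\big)\le1 .
\]
On this event the function $\Xi=e^{(w(\lambda)+i\tau)\cdot Y_n}p$ satisfies
\[
|\Xi(\omega)+\Xi(\omega')|\le|\Xi(\omega)|+|\Xi(\omega')|-c\,p(\omega).
\]
Since $\mathcal Q_\tau F(\bx)=\frac12\int(\Xi(\omega)+\Xi(\omega'))F(\theta_n)d\omega$, we conclude that
\begin{equation}\label{loss}
|F|\le G\quad\Longrightarrow\quad|\mathcal Q_\tau F|\le\mathcal Q_0G-c_2\mathbf 1_{\mathbb B_1}\inf_{\mathbb B_2}G .
\end{equation}

We now turn this local loss into a contraction. Write $P=P_1^{w(\lambda)}$. Choose a continuous $\chi\ge0$ supported in $\mathbb B_1$ with $\ell_\lambda(\chi)=\ell_\lambda(\Psi)$. By (\ref{gap}), $f=\sum_{j\ge0}P^j(\Psi-\chi)$ belongs to $\cB$. It satisfies $f=\Psi-\chi+Pf$, so $f/\Psi\to1$ at infinity by (\ref{gain}). For small $\eps_1>0$, the function $G=u_\lambda+\eps_1f$ therefore satisfies
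\[
G\ge u_\lambda/2,\qquad G\asymp\Psi,\qquad \eps_1\sup\chi\le c_2\inf_{\mathbb B_2}G,\qquad PG=G-\eps_1\Psi+\eps_1\chi .
\]
By (\ref{loss}) and Lemma \ref{lem:conv}, $|F|\le G$ implies
\[
|\mathcal Q_\tau F|\le G-(\eps_1-o(1))\Psi\le(1-c)G .
\]
Thus $\mathcal Q_\tau$ is a strict contraction for the equivalent norm $\sup|F|/G$. Replacing $w(\lambda)$ by a nearby real $w$ changes the operator by $O(|w-w(\lambda)|)$, uniformly in $\tau$ and $\eta$, so the contraction persists. Iterating it $[m/n]$ times proves the lemma. \hfill\qed

\section{Proof of Theorems \ref{thm:W} and \ref{thm:S}}

Fix $K<K'<z_*$ with $\mathcal K\subset[0,K]$, and let $z=x\sqrt\eta\in[0,K]$. We must estimate $\PP(s(\bar Y)>z)$. We shall use that $\bar\Phi(x)\asymp e^{-x^2/2}/(1+x)$, and that $Ts^2=s^2/\eta+O(\eta)$ for bounded $s$.

Take $b_\pm$ from (\ref{den}), and let
\[
\mathcal R=\{y:\ |y_1|\le\|\bar h\|_\infty+1,\ b_-/2\le y_2\le2b_+\}.
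\]
By (\ref{proper}), we can choose $\lambda_0$ so that $|y_1/y_2|<\lambda_0$ on $\mathcal R$ and $|\zeta(\lambda)|>K'$ for $|\lambda|\ge\lambda_0-1$. For a small $\delta_1>0$, define a strip around the curve $y(\lambda)$ by
\[
\cO=\{(\lambda b,b):\ |\lambda|\le\lambda_0,\ |b-v(\lambda)|\le\delta_1\}.
\]
By Lemma \ref{lem:spec}, $\nabla\Lambda$ is injective on the arc and is a local diffeomorphism there. So, for small $\delta_1$, it has a smooth inverse $y\mapsto w_y$ on a neighbourhood of $\cO$. The function $I(y)=w_y\cdot y-\Lambda(w_y)$ satisfies $\nabla I(y)=w_y$ and $\nabla^2I(y)=\nabla^2\Lambda(w_y)^{-1}$.

\medskip
\emph{\textbf{a)} A smoothed density.} Let $\Theta$ be independent of the scheme, with a $C^\infty$ density supported in the unit disc. Put $\Upsilon(w)=\EE e^{w\cdot\Theta}$ and $\tilde Y=\bar Y+\eta^3\Theta$. By Fourier inversion, the density of $\tilde Y$ at $y\in\cO$ is
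\[
p_\eta(y)=\frac{T^2}{4\pi^2}\int_{\R^2}e^{-T(w_y+i\tau)\cdot y}\,Z_\eta(w_y+i\tau)\,\Upsilon\big(T\eta^3(w_y+i\tau)\big)\,d\tau .
\]
Choose $\delta$ so that, for real $w$ near the arc and $|\tau|\le\delta$, (\ref{mgf}) holds at $w+i\tau$ and $\mathrm{Re}\,\Lambda(w+i\tau)\le\Lambda(w)-c|\tau|^2$. Then decrease $\delta_1$ so that the following hold on $\cO$: the point $w_y$ lies in the set $\mathcal U$ of Lemma \ref{lem:cramer}; $|\Lambda(w_y)|$ is less than half of the exponential rates in (\ref{mgf}) and Lemma \ref{lem:cramer}; and $A_\eta(w_y)\ge c$. The last requirement can be met because $M_\iota>0$ and, by Cauchy's estimates, the derivatives of $A_\eta$ are bounded uniformly in $\eta$.

The integral of $|\Upsilon(T\eta^3(w_y+i\tau))|$ over $\R^2$ is $O(\eta^{-4})$. Hence the region $|\tau|\ge\delta$ and the remainder in (\ref{mgf}) contribute $O(e^{-TI(y)-cT})$. For $|\tau|\le\delta$, the factor $\Upsilon$ is $1+O(\eta^2)$. With $\tau=t/\sqrt T$, Taylor's formula shows that the remaining integrand is $e^{-TI(y)}$ times
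\[
e^{-t\cdot\nabla^2\Lambda(w_y)t/2}\big(A_\eta(w_y)+T^{-1/2}\mathcal P(t)\big)+O\big(T^{-1}(1+|t|^6)e^{-c|t|^2}\big).
\]
Here $\mathcal P$ is an odd polynomial, which contributes nothing to the integral. So, uniformly on $\cO$,
\begin{equation}\label{dens}
p_\eta(y)=\frac T{2\pi}\,\frac{A_\eta(w_y)}{\sqrt{\det\nabla^2\Lambda(w_y)}}\,e^{-TI(y)}\big(1+O(\eta)\big).
\end{equation}

\medskip
\emph{\textbf{b)} The exponent.} Use the coordinates $y=(s\sqrt b,b)$, and set
\[
\lambda=s/\sqrt b,\qquad D(s,b)=b-v(s/\sqrt b).
\]
Then $y-y(\lambda)=D(s,b)(\lambda,1)$. By (\ref{grad}), the tangent plane to $I$ at $y(\lambda)$ takes at $y$ the value $w(\lambda)\cdot y=s^2/2$. Taylor's formula along the segment from $y(\lambda)$ to $y$, which lies in $\cO$, gives
\begin{equation}\label{expo}
I(y)=\tfrac12s^2+\tfrac12\Omega(s,b)D(s,b)^2,
\end{equation}
with $\Omega$ smooth and positive on $\cO$.

The zeros of $D(s,\cdot)$ are the points $b=v(\lambda)$ with $\zeta(\lambda)=s$. For $|s|\le K'$ they lie in $\cO$, at a distance at least $c$ from its boundary. At such a zero, by (\ref{hess}) and the formula for the inverse of a $2\times2$ matrix,
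\begin{equation}\label{jac}
\Omega=(\lambda,1)H_\lambda^{-1}(\lambda,1)^\top=\frac{v(\lambda)}{\det H_\lambda},\qquad
\partial_bD=1+\frac{\lambda v'(\lambda)}{2v(\lambda)}=\frac{\zeta'(\lambda)}{\sqrt{v(\lambda)}} .
\end{equation}
For $s>0$ we also have $D=(s^2-\zeta(\lambda)^2)/\lambda^2$. So each zero of $D(s,\cdot)$ has the multiplicity of the corresponding root of $\zeta=s$.

Since $dy=\sqrt b\,ds\,db$, (\ref{dens}) and (\ref{expo}) give
\begin{equation}\label{marg}
\PP\big(\tilde Y\in\cO,\ s(\tilde Y)\in ds\big)=\big(1+O(\eta)\big)\sqrt{\frac T{2\pi}}\,e^{-Ts^2/2}\,r_\eta(s)\,ds,
\end{equation}
where
\begin{equation}\label{reta}
r_\eta(s)=\sqrt{\frac T{2\pi}}\int_{\{b:\,y\in\cO\}}\frac{A_\eta(w_y)\sqrt b}{\sqrt{\det\nabla^2\Lambda(w_y)}}\;e^{-T\Omega D^2/2}\,db .
\end{equation}
Clearly $0\le r_\eta\le C\sqrt T$.

\medskip
\emph{\textbf{c)} Localization and removal of the smoothing.} By (\ref{den}), $\PP(\tilde Y\notin\mathcal R)\le Ce^{-TK'^2/2}$. When $\tilde Y\in\mathcal R\cup\cO$, we have $|s(\tilde Y)-s(\bar Y)|\le C\eta^3$.

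Let $y^0$ lie in the closure of $\mathcal R\setminus\cO$, and put $\lambda=y_1^0/y_2^0$. At $w(\lambda)$, the function $w\mapsto w\cdot y^0-\Lambda(w)$ has value $s(y^0)^2/2$ and gradient $y^0-y(\lambda)\ne0$. Hence there are a real $w$ close to $w(\lambda)$ and a neighbourhood $\mathcal N$ of $y^0$ on which $w\cdot y-\Lambda(w)\ge s(y)^2/2+c$. By (\ref{mgf}), $\EE e^{Tw\cdot\tilde Y}\le Ce^{T\Lambda(w)}$, so Markov's inequality gives
\[
\PP\big(\tilde Y\in\mathcal N\cap\mathcal R,\ s(\bar Y)>z\big)\le Ce^{-Tz^2/2-cT}.
\]
Finitely many such neighbourhoods cover $\mathcal R\setminus\cO$. Thus the event $\{\tilde Y\notin\cO\}$ contributes $O(e^{-cT})\bar\Phi(x)$ to $\PP(s(\bar Y)>z)$.

By (\ref{marg}), the event $\{\tilde Y\in\cO,\ |s(\tilde Y)-z|\le C\eta^3\}$ has probability at most $C\eta^2e^{-x^2/2}\le C\eta^{3/2}\bar\Phi(x)$. Altogether, uniformly for $0\le x\le K\eta^{-1/2}$,
\begin{equation}\label{key}
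\PP\big(s(\bar Y)>z\big)=\big(1+O(\eta)\big)\int_x^\infty\phi(t)\,r_\eta(t\sqrt\eta)\,dt+O(\eta)\,\bar\Phi(x).
\end{equation}

\medskip
\emph{\textbf{d)} Proof of} (i). Choose $\delta_2>0$ such that $\mathcal K'=\mathcal K+[0,\delta_2]$ is contained in $[0,K']\setminus\mathcal E$. For $s\in\mathcal K'$ the zeros of $D(s,\cdot)$ are simple. By compactness, $|\partial_bD|\ge c$ in neighbourhoods of them of a fixed size, and $|D|\ge c$ elsewhere. The amplitude in (\ref{reta}) has uniformly bounded derivatives. Laplace's method and (\ref{jac}) therefore give, uniformly on $\mathcal K'$,
\[
r_\eta(s)=\sum_{\lambda:\,\zeta(\lambda)=s}\frac{A_\eta(w(\lambda))\sqrt{v(\lambda)}}{|\zeta'(\lambda)|}+O(\eta).
\]
The roots satisfy $|\lambda|=s/\sqrt{v(\lambda)}\le Cs$. By Lemma \ref{lem:mgf},
\begin{equation}\label{rrho}
r_\eta(s)=\rho_\iota(s)+O(\eta)+o(1)\,s,
\end{equation}
and the last term can be dropped under (A).

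Put $x'=x+\delta_2\eta^{-1/2}$. For $x\le t\le x'$ and $s=t\sqrt\eta$, the relation $\rho_\iota(s)=e^{s\kappa_\iota(s)}$ gives
\[
\frac{\phi\big(t-\sqrt\eta\,\kappa_\iota(z)\big)}{\phi(t)\rho_\iota(s)}
=\exp\Big\{s\big(\kappa_\iota(z)-\kappa_\iota(s)\big)-\frac\eta2\kappa_\iota(z)^2\Big\}=1+O\big(\eta+\eta\,t(t-x)\big).
\]
Over $t>x'$, the integrals of $\phi(t)r_\eta(t\sqrt\eta)$ and of $\phi(t-\sqrt\eta\kappa_\iota(z))$ are both $O(e^{-c/\eta})\bar\Phi(x)$. Moreover,
\[
\int_x^\infty t(t-x)\phi(t)\,dt=\bar\Phi(x),\qquad\int_x^\infty t\phi(t)\,dt\le C(1+x)\bar\Phi(x).
\]
Inserting these facts and (\ref{rrho}) in (\ref{key}), we obtain
\[
\PP\big(s(\bar Y)>z\big)=\bar\Phi\big(x-\sqrt\eta\,\kappa_\iota(z)\big)+\Big(O(\eta)+o\big((1+x)\sqrt\eta\big)\Big)\bar\Phi(x),
\]
where the $o(\cdot)$ term is absent under (A). Since $x\sqrt\eta$ is bounded, $\bar\Phi(x-\sqrt\eta\kappa_\iota(z))\asymp\bar\Phi(x)$. This proves (i).

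\medskip
\emph{\textbf{e)} Proof of} (ii). For every $s\in[0,K']$, the function $D(s,\cdot)$ has a zero $b_s$, and $|D(s,b)|\le C|b-b_s|$. Hence $r_\eta(s)\ge c$. Together with $r_\eta\le C\sqrt T$ and (\ref{key}), this gives the two-sided bound.

Now fix $z\in(0,K]$. For $z\le s\le z+\sqrt\eta$ we have $|D(s,b)-D(z,b)|\le C\sqrt\eta$, and so
\[
\tfrac12TD(z,b)^2-C\le TD(s,b)^2\le2TD(z,b)^2+C .
\]
A zero of $D(z,\cdot)$ of multiplicity $k$ thus contributes an amount $\asymp T^{-1/(2k)}$ to the integral in (\ref{reta}). It follows that
\[
r_\eta(t\sqrt\eta)\asymp T^{\frac12-\frac1{2k(z)}},\qquad x\le t\le x+1 .
\]
The range $t>x+1$ contributes at most $C\sqrt Te^{-x}\bar\Phi(x)$ to (\ref{key}). This is negligible because $x=z\eta^{-1/2}$, and (ii) follows.

Finally, replacing $h$ by $-h$ replaces $\varphi$, $\mu_\lambda$, $\zeta(\lambda)$ and $M_\iota(\lambda)$ by $-\varphi$, $\mu_{-\lambda}$, $-\zeta(-\lambda)$ and $M_\iota(-\lambda)$. This gives the statement on lower tails. The two corollaries are proved for both statistics in the next section. \hfill\qed

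\section{Proof of Corollaries \ref{cor:BE} and \ref{cor:LDP}}

For small $|z|$ the equation $\zeta(\lambda)=z$ has a single root $\lambda=z/\sqrt{v(0)}+O(z^2)$, and
\[
\rho_\iota(z)=\frac{M_\iota(\lambda)}{1+\lambda v'(\lambda)/(2v(\lambda))}.
\]
At $\lambda=0$ the derivatives of $\pi(e^{-\lambda\varphi})$ and $\mu_\lambda(e^{\lambda\varphi})$ cancel, and $\gamma_\iota'(0)=\pi(\cD\varphi)/2$. Hence $\kappa_\iota(0)=\kappa$ for $\iota=0,1$. The rest of the argument is the same for the two statistics, and we write it for $W_\eta$.

Choose $\delta\in(0,z_*)$ with $[-\delta,\delta]\cap\mathcal E=\emptyset$. For $0\le x\le\delta\eta^{-1/2}$,
\[
\big|\bar\Phi\big(x-\sqrt\eta\,\kappa_0(x\sqrt\eta)\big)-\bar\Phi(x-\kappa\sqrt\eta)\big|\le C\eta\,x\phi(x)\le C\eta .
\]
Since $(1+x)\bar\Phi(x)$ is bounded, Theorem \ref{thm:W}(i) shows that $\PP(W_\eta>x)-\bar\Phi(x-\kappa\sqrt\eta)$ is uniformly $o(\sqrt\eta)$ on this range, and $O(\eta)$ under (A). For larger $x$, both terms are $O(e^{-c/\eta})$ by monotonicity. Negative $x$ are handled by replacing $h$ with $-h$ and using the continuity of $\Phi$. The limit in Corollary \ref{cor:BE} follows from the uniform expansion $\Phi(x-\kappa\sqrt\eta)=\Phi(x)-\kappa\sqrt\eta\,\phi(x)+O(\eta)$.

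For Corollary \ref{cor:LDP}, note that $\ln(\PP(\pm W_\eta>x)/\bar\Phi(x))$ is $O(1)$ for $0\le x\le\delta\eta^{-1/2}$, and $O(|\ln\eta|)$ for $\delta\le x\sqrt\eta\le K<z_*$. Hence
\[
a_\eta^{-2}\ln\PP(\pm W_\eta>ta_\eta)\to-t^2/2\qquad\text{for every }t>0 .
\]
A closed set not containing $0$ lies in the union of two such half-lines, which gives the upper bound. The probability of an interval on one side of $0$ is a difference of two tails with distinct rates, which gives the lower bound. \hfill\qed

\section{Proof of Proposition \ref{prop}}

Let $\varphi\in C^\infty(\R)$ have finitely many critical points and equal $\ln|\bx|$ for large $|\bx|$. Put $h=\cA\varphi=\varphi''-\bx\varphi'$. Then $h\in C_b^\infty$, $\pi(h)=0$, and $\varphi$ is the solution of Stein's equation up to an additive constant. Since $q=2\varphi'^2>0$ a.e., we have $z_*=\infty$. The law $\mu_\lambda$ has density proportional to $e^{-\bx^2/2-2\lambda\varphi(\bx)}$.

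\medskip
(i) Take $\varphi_0\ge0$ of this kind, vanishing only at $0$ and $4$, with $\varphi_0''(0)=16$ and $\varphi_0''(4)=1$. Take $\chi\in C_c^\infty$, constant near each critical point of $\varphi_0$, with $\chi(0)=0$ and $\chi(4)=1$. For small $\eps>0$, the function $\varphi=\varphi_0-\eps\chi$ has the same critical points as $\varphi_0$.

Let $\lambda=t/\eps$ with $t>0$ fixed, and let $\eps\to0$. By Laplace's method, $\mu_\lambda$ concentrates at $0$ and $4$ with weights proportional to $1/4$ and $e^{2t-8}$. The conditional means of $2\lambda\varphi'^2$ near these two points tend to $16$ and $1$. Therefore
\[
\eps\,\zeta(t/\eps)^2\longrightarrow t\,\frac{4+e^{2t-8}}{1/4+e^{2t-8}} .
\]
The limit exceeds $29$ at $t=2$ and equals $16$ at $t=4$. So, for small $\eps$, the function $\zeta$ has a local maximum in $(0,4/\eps)$. Its value there is a positive critical level.

\medskip
(ii) Choose $\varphi$ with $\varphi'(3)=0$ and $\varphi''(3)=1$, and with all derivatives vanishing at $0$. Then $h(3)=1$. Fix $\alpha\in(0,1)$ and consider the event
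\[
\mathcal G=\Big\{3<\theta_0\le3+\eta^3,\ \max_{1\le k\le m}|\theta_k|\le\eta^{\alpha/4}\Big\}.
\]
On $\mathcal G$, the values $h(\theta_k)$ and $\varphi'(\theta_k)$ with $k\ge1$ are smaller than any power of $\eta$. Hence
\[
m\Pi_\eta(h)\ge\tfrac12,\qquad 0<m\mathcal Y_\eta\le C\eta^6,\qquad 0<m\mathcal V_\eta\le C\eta^5 .
\]
So $W_\eta$ and $S_\eta$ are both at least $c\eta^{-2}>\eta^{-1}$ on $\mathcal G$.

Let $\tilde\PP$ be the law of $(\theta_0,\dots,\theta_m)$ under which $\theta_0$ is uniform on $(3,3+\eta^3]$ and
\[
\theta_1=\sqrt{2\eta}\,\tilde\xi_1,\qquad\theta_{k+1}=(1-\eta^{1-\alpha})\theta_k+\sqrt{2\eta}\,\tilde\xi_{k+1}\quad(k\ge1),
\]
with independent standard normal variables $\tilde\xi_k$. Each $\theta_k$ with $k\ge1$ is then centred normal with variance at most $2\eta^\alpha$. A union bound gives $\tilde\PP(\mathcal G)\to1$. As $\pi_\eta$ is the centred normal law of variance $2/(2-\eta)$, the chain rule bounds the relative entropy by
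\[
\mathrm{Ent}(\tilde\PP|\PP)\le C|\ln\eta|+\frac C\eta+m\,\frac{\eta^{2-2\alpha}\cdot2\eta^\alpha}{4\eta}\le C\eta^{-1-\alpha}.
\]
The entropy inequality $\tilde\PP(\mathcal G)\ln(1/\PP(\mathcal G))\le\mathrm{Ent}(\tilde\PP|\PP)+\ln2$ now yields
\[
\PP\big(\min(W_\eta,S_\eta)>\eta^{-1}\big)\ge\exp\{-C\eta^{-1-\alpha}\}.
\]
For $x=\eta^{-1/2-\eps}\le\eta^{-1}$, take $\alpha<2\eps$. Then $\ln\PP(W_\eta>x)$ and $\ln\PP(S_\eta>x)$ are $o(x^2)$, whereas $\ln\bar\Phi(x)\sim-x^2/2$. \hfill\qed

\end{document}
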